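# The Price of Connection Control in Group Truthful Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost sharing on a weighted undirected graph with $n$ agents and $q\le n$ sources, where every agent wants to reach a prescribed source. Agents may misreport their valuations and cut their adjacent edges, alone or in coalitions that may include indifferent members. If edges cannot be cut, a known group truthful mechanism balances the budget within a factor of 2 and approximates the optimal social cost within $O(\log^2 n)$, for every $q$. We determine how much is lost when edges can be cut. For deterministic mechanisms that charge each agent between zero and its reported valuation, and that keep both ratios finite, the best budget ratio is $\Theta(\log (q+1))$ and the best social cost ratio is $\Theta(\log^2 n+\log n\log^2 q)$. For general Steiner forests these are $\Theta(\log n)$ and $\Theta(\log^3 n)$. The lower bounds need only coalitions of two agents. One polynomial-time mechanism attains both bounds against all coalitions, by sharing the cost of a minimum cycle basis.

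## 1 Introduction

In network cost sharing, agents at different locations jointly pay for the edges that link them to a supplier. Zhang, Zhang, Gu and Zhao [1] observed that the agents also control these edges, and may lower their payments by withholding some of them. For a single source, they proposed mechanisms against an individual agent who cuts edges or misreports its valuation. They also showed that a truthful, feasible mechanism cannot be both efficient and budget balanced.

However, that conflict is present even when no edge can be cut, so it does not tell us what connection control itself costs. To answer this question, we take two further features of networks into account. First, a node that only relays traffic loses nothing by cutting an edge, so it can do so as a favor to someone else. This calls for group truthfulness, the usual requirement in cost sharing [3]. Second, different agents may need different sources. An agent can then profit from blocking another agent's cheap route, because this forces the other agent to help pay for a common expensive route.

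We measure a mechanism by two ratios. The budget ratio $\beta$ bounds its overcharging. The social cost ratio $\alpha$ compares its connection cost plus lost valuations with the optimum. Our main result settles both up to constant factors.

**Main Theorem.** *Consider the instances with at most $n$ agents and at most $q$ sources, where $1\le q\le n$ and $n\ge 2$.*

1. *Every deterministic, feasible, positive and pairwise truthful mechanism with finite ratios $\alpha,\beta$ has*
$$\beta=\Omega(\log q),\qquad \alpha=\Omega(\log^2 n+\log n\log^2 q).$$
2. *A deterministic polynomial-time mechanism is feasible, positive and group truthful, with*
$$\beta=4\lceil\log_2(q+1)\rceil,\qquad \alpha=O(\log^2 n+\log n\log^2 q).$$

*For $q=1$ this mechanism has $\beta=2$, and no smaller constant is possible under the assumptions of part 1.*

Thus, for Steiner forests, connection control costs a logarithmic factor in each of the known guarantees. The lower bounds hold regardless of running time and tie-breaking. They do use coalitions, and we do not claim them for mechanisms that are only individually truthful.

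The mechanism treats each demand as a free virtual edge and selects a cheapest family of independent cycles through these edges. Orthogonal projection then divides the cost of the cycles among the agents. The resulting shares can only decrease when agents or edges are added.

## 2 Related Work

Connection control was studied for one source in [1], and with budgets in [2]. Both papers consider deviations by one agent. The mechanisms of [1] optimize over all sets of agents and use minimum Steiner trees.

Other work takes the network as given. Moulin and Shenker [3] obtained group truthful mechanisms from *cross-monotonic* shares, which do not increase when agents are added. Jain and Vazirani [4] constructed such shares for Steiner trees with $\beta=2$. Their symmetric rule is the folk rule [5] applied to shortest-path distances. Könemann et al. [6] achieved $\beta=2$ for Steiner forests. Roughgarden and Sundararajan [7] introduced the social cost ratio and proved that $\Theta(\log^2 n)$ is optimal for Steiner trees among Moulin mechanisms with constant $\beta$. Chawla et al. [8] proved the same upper bound for the mechanism of [6]. Our lower bounds show that no mechanism retains these Steiner forest guarantees under connection control. A weaker notion of group truthfulness is studied in [9].

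Pountourakis and Vidali [10] characterized group truthful mechanisms when only valuations are reported. Our Lemma 4 corresponds to a case of condition (b) in their fence monotonicity. We prove it directly, using only pairs. Small coalitions were studied by Schoppmann [11].

The folk rule has been extended to agents who each need all of several sources [12]. Demands between pairs of locations are considered by Hougaard and Tvede [13], with a different implementation problem.

Several of our tools are borrowed. We compute cycles by Horton's method [14]. Lemma 9 is a known bound on cycle bases (see [15]). The determinant argument in Lemma 10 is standard for online leverage scores [16]. High-girth arguments and distances after contracting earlier pairs come from the study of greedy online Steiner forest [17, 18, 19], and we claim no new result about that algorithm. What is new is the cycle basis sharing rule, its analysis, and the lower bounds for all pairwise truthful mechanisms. Every proof we need is included.

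## 3 The Model

We use the model of [1] with several sources. An undirected graph $G=\langle V\cup T,E\rangle$, not necessarily connected, has agents $V$, sources $T$ and public edge costs $c_e\ge0$. Agent $i$ wants to reach a publicly known source $s_i\in T$. Since a source can be attached to any node at zero cost, this includes all Steiner forest problems.

The type of $i$ is $\theta_i=(e_i,v_i)$, where $e_i$ is its set of adjacent edges and $v_i\ge 0$ is its valuation. It reports $\theta_i'=(e_i',v_i')$ with $e_i'\subseteq e_i$ and $v_i'\ge0$. Sources offer all their edges. The graph $G(\theta')$ consists of the edges offered by both ends.

For $S\subseteq V$, let $C(S)$ be the least cost of an edge set joining every $i\in S$ to $s_i$ in the graph under discussion. We call $S$ *connectable* if $C(S)<\infty$. We write $v(S)$ and $c(F)$ for sums of valuations and costs.

**Definition 1.** A mechanism $(g,f,x)$ deterministically maps the reports $\theta'$ to selected agents $g(\theta')$, edges $f(\theta')$ of $G(\theta')$ joining them to their sources, and payments $x(\theta')$. A selected agent has utility $u_i=v_i-x_i$. Other agents pay nothing and have utility 0. The mechanism is **feasible** if always $x_i\le v_i'$, and **positive** if always $x_i\ge0$.

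**Definition 2.** A mechanism is **group truthful** if, whatever the other agents report, no coalition can deviate from its true types so that one member gains and no member loses. It is **pairwise truthful** if this holds for coalitions of at most two agents.

Coalitions of one agent give the truthfulness of [1].

**Definition 3.** A mechanism is **$\beta$-budget balanced** if, for all reports,
$$c(f(\theta'))\le\sum_i x_i(\theta')\le\beta\, c(f(\theta')).$$

The case $\beta=1$ is the budget balance of [1]. Our mechanism meets the stronger upper bound $\beta\,C(g(\theta'))$.

**Definition 4** ([7]). A mechanism is **$\alpha$-approximate** if, for all truthful profiles,
$$c(f(\theta))+v(V\setminus g(\theta))\le\alpha\min_{S\subseteq V}\big(C(S)+v(V\setminus S)\big).$$

The sets that attain this minimum are exactly those that maximize the social welfare $v(S)-C(S)$.

## 4 Impossibility Results

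Throughout this section, fix a feasible, positive, pairwise truthful mechanism. Assume that it is $\beta$-budget balanced and $\alpha$-approximate, with $\alpha,\beta$ finite, on all instances with at most $n$ agents and at most $q\le n$ sources. Fix a number $M>\alpha$.

All our examples have the following form. Let $R$ be a connected graph of total cost 1. Its nodes, called *relays*, are agents with valuation 0 and arbitrary sources. Choose distinct pairs $(a_1,b_1),\dots,(a_N,b_N)$ of nonadjacent relays.

- Attach one source by a zero-cost edge to each relay that occurs as some $b_k$.
- Attach a group $A_k$ of $m$ agents, called *clients*, to $a_k$ by zero-cost edges. They want the source at $b_k$.

*Shortcut $k$* is a zero-cost edge $(a_k,b_k)$. For $I\subseteq[N]$, let $G_I$ be the graph with the shortcuts in $I$ added, and let $d_I(k)$ be the distance from $a_k$ to $b_k$ in $G_I$.

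In $G_\emptyset$ the optimal social cost is at most 1, so a client who reports more than $\alpha$ is selected. By truthfulness, all reported valuations that get client $i$ selected lead to the same payment $\tau_i(v)$, which depends only on the other clients' valuations. By truthfulness and feasibility, $i$ is selected if $v_i>\tau_i(v)$ and is not selected if $v_i<\tau_i(v)$. Hence, in $G_\emptyset$,
$$0\le\tau_i(v)\le\alpha,\qquad u_i(v)=\max\{0,\,v_i-\tau_i(v)\}. \tag{1}$$

**Lemma 1.** *The following hold under truthful reports.*

1. *Adding an edge between two relays does not lower any client's utility.*
2. *If $k\in I$, the clients in $A_k$ pay nothing in $G_I$.*
3. *Suppose a client in $A_k$ has positive utility in $G_\emptyset$, and every client outside $A_k$ has valuation 0 or belongs to a group indexed by $I$. Then, at the same valuations, the clients in $A_k$ together pay at least $d_I(k)$ in $G_I$.*

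*Proof.* (1) A relay that reports valuation 0 has utility 0 whichever edges it offers. By pairwise truthfulness, its withdrawal of an edge cannot help a client. Let the two ends withdraw the edge one after the other.

(2) Delete all edges of $R$ from $G_I$. Every remaining edge is free, so all payments are 0. A client $j\in A_k$ can still reach its source. It is therefore selected if it reports more than $\alpha$ times the sum of the other valuations. By truthfulness, its utility is $v_j$. By part 1, its utility in $G_I$ is at least $v_j$, so it pays nothing there.

(3) By part 1, the client is selected in $G_I$, so the selected edges cost at least $d_I(k)$. By feasibility and part 2, only $A_k$ contributes to this cost. ∎

### 4.1 Budget Balance

**Lemma 2.** *For every example with $m=1$, we have $\beta\ge\sum_k d_{[N]\setminus\{k\}}(k)$.*

*Proof.* Give every client valuation $M$. By (1), all clients have positive utility in $G_\emptyset$. By Lemma 1(3), the client in $A_k$ pays at least $d_{[N]\setminus\{k\}}(k)$ in $G_{[N]\setminus\{k\}}$. By Lemma 1(1), it pays at least as much in $G_\emptyset$. The total payment in $G_\emptyset$ is at most $\beta$. ∎

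This already rules out exact budget balance against pairs with a single source.

**Proposition 1.** *If $n\ge6$, then $\beta\ge2-2/\lfloor n/2\rfloor$, even for $q=1$.*

*Proof.* Put $N=\lfloor n/2\rfloor-1$. Let $R$ be a star with leaves $a_1,\dots,a_N,b$ and edge costs $1/(N+1)$, and let every $b_k$ be $b$. There are $2N+2\le n$ agents. Each distance in Lemma 2 is $2/(N+1)$. ∎

With more sources, we can choose pairs whose shortcuts are of little use to one another. Let $R_L$ be the path on the multiples of $2^{-L}$ in $[0,1]$, with edge costs $2^{-L}$. The *points of level $t$* are the $2^{t-1}$ odd multiples of $2^{-t}$. Write
$$\ell_k=d_{[k-1]}(k).$$

**Lemma 3.** *For $L\ge4$, one can choose $2^{t-3}$ disjoint pairs of points of level $t$ in $R_L$, for $t=4,\dots,L$ in this order, so that every pair $k$ of level $t$ has*
$$\ell_k\ge\lambda_t:=\tfrac{t-3}{3}\,2^{-t}.$$

*Proof.* Whenever a pair of level $t$ is to be chosen, more than $2^{t-2}$ points of that level are unused. Let $a_k$ be one of them. The earlier shortcuts form a matching on the multiples of $2^{-t}$. Contracting this matching in $R_t$ gives a graph of maximum degree 4.

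Put $\rho=\lfloor(t-4)/3\rfloor$. At most $2\cdot5^\rho\le2^{t-3}$ multiples of $2^{-t}$ lie within distance $\rho2^{-t}$ of $a_k$. So some unused point $b_k$ of level $t$ is at distance at least $(\rho+1)2^{-t}\ge\lambda_t$. Points of the same level are nonadjacent in $R_L$. ∎

For the next two propositions, set
$$L_n=\lfloor\tfrac12\log_2n\rfloor,\qquad L_q=\lfloor\tfrac12\log_2q\rfloor\le L_n .$$
We may assume $L_n\ge2$. An example on $R_L$ with $L\le L_n$, $N<2^{L-1}$ and $m\le2^{L_n}$ has at most $2^{L_n}+1+2^{2L_n-1}\le n$ agents. If $L\le L_q$, it also has at most $q$ sources.

**Proposition 2.** *We have $\beta=\Omega(\log q)$.*

*Proof.* We may assume $L=L_q\ge4$. Keep only the $2^{L-3}$ pairs of level $L$ from Lemma 3. Every cycle formed by $R_L$ and their shortcuts contains a shortcut. Removing the shortcut of the cycle that was chosen last leaves a path of cost at least $\lambda_L$. So every cycle costs at least $\lambda_L$.

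A path from $a_k$ to $b_k$ that avoids shortcut $k$ forms a cycle with it. Hence every distance in Lemma 2 is at least $\lambda_L$, and $\beta\ge2^{L-3}\lambda_L=(L-3)/24$. ∎

### 4.2 Social Cost

A pairwise truthful mechanism need not have cross-monotonic payments. We show that the lowest prices available to the clients can be used in their place. Until Lemma 5, the graph is $G_\emptyset$.

Let $i\ne j$ be clients. If two reported valuations of $j$ both get it selected, or both do not, then $j$ is indifferent between them. Pairwise truthfulness, applied in both directions, shows that they give $i$ the same utility. If $v_j=\tau_j(v)$, then $j$ is indifferent among all reported valuations, so none of them is better for $i$ than $v_j$. This proves:

> **(P)** As a function of $v_j$, the utility $u_i$ is constant below $\tau_j$, constant above $\tau_j$, and maximal at $\tau_j$.

In particular, moving $v_j$ toward $\tau_j$ without passing it does not lower $u_i$.

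The thresholds take only finitely many values. Indeed, $\tau_i(v)=M-u_i(M,v_{-i})$. One at a time, we can replace each other valuation by $M$ if that client is currently selected, and by 0 otherwise. This preserves whether that client is selected, and therefore preserves $u_i$.

For a set $U$ of clients and $i\in U$, let $\chi_i(U)$ be the minimum of $\tau_i(w)$ over the valuation vectors $w$ that vanish outside $U$. These minima are attained simultaneously.

**Lemma 4.** *There is a vector $z$, vanishing outside $U$, with $z_i=\tau_i(z)=\chi_i(U)$ for all $i\in U$.*

*Proof.* All vectors below vanish outside $U$, and all clients named belong to $U$.

*Step 1: finding $z$ with $z_i=\tau_i(z)$.* Start with $z_i=M$ on $U$. While some $j$ has $z_j>p:=\tau_j(z)$, lower $z_j$ to $p$. This ends because there are finitely many thresholds. It suffices to show that each step preserves $\tau_i(z)\le z_i$ for every $i\ne j$.

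Fix $b>z_i$, and display only the valuations of $i$ and $j$. Before the step, $u_i(b,z_j)>0$. Let $p'$ be the threshold of $j$ when $i$ reports $b$. There are two cases.

- $p'\le p$. Then (P) gives $u_i(b,p)\ge u_i(b,z_j)>0$.
- $p'>p$. Choose $t\in(p,p')$. Client $j$ has utility 0 at $(b,t)$ and positive utility at $(z_i,t)$. If $u_i(b,t)=0$, then $i$ could report $z_i<b$ without loss and help $j$. So $u_i(b,t)>0$, and (P) gives $u_i(b,p)>0$.

In both cases the new threshold of $i$ is below $b$. Since $b>z_i$ was arbitrary, it is at most $z_i$.

*Step 2: no threshold is smaller.* Call $(w,i)$ a *witness* if $w_i=z_i$ and $u_i(w)>0$. If $\chi_i(U)<z_i$ for some $i$, then a witness exists, since $\tau_i$ does not depend on the valuation of $i$.

Take a witness $(w,i)$. If $w_j<z_j$, raise $w_j$ to $z_j$. When $\tau_j(w)\ge z_j$, the new vector is a witness with $i$, by (P). Otherwise it is a witness with $j$. Repeating this gives a witness with $w\ge z$.

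Next, while some $j$ has $w_j>\max\{z_j,\tau_j(w)\}$, lower $w_j$ to this maximum. By (P) we keep a witness, and the process again ends. Now every member of $Y=\{j:w_j>z_j\}$ has utility 0. The set $Y$ is nonempty, because all utilities at $z$ are 0.

Lower all but one member of $Y$ to their values in $z$, one at a time. Each starts at or below its threshold, so by (P) the remaining members keep utility 0. But the last member $j$ then has utility $w_j-\tau_j(z)=w_j-z_j>0$. This is a contradiction. ∎

**Lemma 5.** *For every example in which all $\ell_k>0$, we have $\alpha\ge H_m\sum_k\ell_k$, where $H_m=1+\frac12+\dots+\frac1m$.*

*Proof.* Let $U$ be a nonempty set of clients, and let $A_k$ be the last group that meets it. Take $z$ from Lemma 4 and add $\varepsilon>0$ to the valuation of one client in $U\cap A_k$. This client has positive utility in $G_\emptyset$. Lemma 1(3) with $I=[k-1]$, together with feasibility, gives
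$$\varepsilon+\sum_{j\in U\cap A_k}\chi_j(U)\ge\ell_k .$$
Since $\varepsilon$ is arbitrary, some $j\in U\cap A_k$ has $\chi_j(U)\ge\ell_k/|U\cap A_k|$.

Start with all clients and repeatedly remove such a client $j$. Let $U_j$ be the set from which $j$ is removed, and put $p_j=\ell_k/|U_j\cap A_k|$, where $j\in A_k$. Then $\sum_jp_j=H_m\sum_k\ell_k$.

Consider $G_\emptyset$ and any $v$ with $v_j<p_j$ for all $j$. Build $v$ from the zero vector by inserting its entries in the reverse order of removal. When $v_j$ is inserted, the vector vanishes outside $U_j$, so $v_j<\chi_j(U_j)\le\tau_j$. Thus $j$ has utility 0, and by (P) no other utility changes. All utilities at $v$ are therefore 0.

No client is selected at $v$. Otherwise a small increase in its valuation, staying below $p_j$, would give it positive utility. So the social cost is at least $\sum_jv_j$, while the optimum is at most 1. Let $v$ tend to $p$. ∎

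**Proposition 3.** *We have $\alpha=\Omega(\log^2n+\log n\log^2q)$.*

*Proof.* Take $m=2^{L_n}$, so that $H_m=\Omega(\log n)$. We apply Lemma 5 to two examples.

First use $R_L$ with $L=L_n$ and a single source. Let every $b_k$ be the point 0, and let $a_k$ run through the points of levels $1,\dots,L-1$ in order of level. If $a_k$ has level $t$, then 0 and all earlier points are other multiples of $2^{-t}$, so $\ell_k\ge2^{-t}$. Thus $\sum_k\ell_k\ge(L-1)/2$ and $\alpha=\Omega(\log^2n)$.

This suffices if $L_q<4$. Otherwise use Lemma 3 with $L=L_q$. Then
$$\sum_k\ell_k\ge\sum_{t=4}^L\frac{t-3}{24}=\Omega(\log^2q),$$
so $\alpha=\Omega(\log n\log^2q)$. ∎

Table 1 collects these bounds. The next section matches them.

**Table 1.** Guarantees for deterministic, feasible, positive, group truthful mechanisms. The last three rows are optimal when both ratios are finite.

| Edges can be cut | Sources | Budget ratio | Social cost ratio |
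|---|---|---|---|
| no [6, 8] | any | $2$ | $O(\log^2n)$ |
| yes | $q=1$ | $2$ (as $n\to\infty$) | $\Theta(\log^2n)$ |
| yes | $2\le q\le n$ | $\Theta(\log q)$ | $\Theta(\log^2n+\log n\log^2q)$ |
| yes | $q=n$ | $\Theta(\log n)$ | $\Theta(\log^3n)$ |

## 5 Cycle Basis Mechanism

We need shares that do not increase when an edge is added, even if the edge lets some agents leave a common route. The key idea is to keep such agents in the calculation by letting everyone use their demands as free edges.

Let $S$ be connectable in $G$. Form $G^S$ by adding a *virtual edge* of cost 0 between $i$ and $s_i$ for each $i\in S$. The *signature* of a closed walk $W$ in $G^S$ is a vector $y(W)\in\mathbb R^S\subseteq\mathbb R^V$. Its $i$th entry is the net number of times $W$ crosses the virtual edge of $i$ toward $s_i$. For $r\ge0$, put
$$Z_r(S,G)=\operatorname{span}\{y(W): W\text{ is a closed walk in }G^S\text{ of cost at most }r\}.$$
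With $\mathbf 1_i$ the $i$th unit vector and dist the Euclidean distance, the share of $i\in S$ is
$$\xi_i(S,G)=\int_0^\infty\operatorname{dist}\big(\mathbf 1_i,Z_r(S,G)\big)^2\,dr. \tag{2}$$
The integrand is at most 1, and it vanishes once $r$ reaches the distance from $i$ to $s_i$ in $G$.

**Lemma 6.** *The share $\xi_i(S,G)$ does not increase when connectable agents are added to $S$, edges are added to $G$, or costs are lowered.*

*Proof.* Each change preserves all closed walks and their signatures, and does not raise their costs. So each $Z_r$ can only grow. ∎

For one source $s$, splitting walks at $s$ shows that $Z_r$ is spanned by the vectors $\mathbf 1_i-\mathbf 1_j$ with $i,j$ within distance $r$, and the vectors $\mathbf 1_i$ with $i$ within distance $r$ of $s$. Join the members of $S\cup\{s\}$ that are within distance $r$. The integrand is then $1/|K|$ if $i$ lies in a component $K$ without $s$, and 0 otherwise. So (2) extends the folk rule.

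The shares and a network that they pay for are computed as follows.

> **Algorithm 1: Compute the shares**
>
> **Input:** A graph $G$ and a connectable set $S$ of $k$ agents.
>
> 1. For each node $w$, fix a shortest-path tree of its component in $G^S$. For each edge $(a,b)$ of that component, form a *candidate*: the tree path from $w$ to $a$, the edge, and the tree path from $b$ to $w$.
> 2. Scan the candidates in order of cost. Keep a candidate if its signature is linearly independent of those already kept. Call the kept walks $W_1,\dots,W_k$ and their costs $r_1\le\dots\le r_k$.
> 3. Apply Gram–Schmidt orthogonalization to $y(W_1),\dots,y(W_k)$, obtaining $z_1,\dots,z_k$.
>
> **Output:** The set $F(S,G)$ of real edges of $W_1,\dots,W_k$, and the shares
> $$\sum_{l=1}^k r_l\,\frac{z_{l,i}^2}{\|z_l\|^2}\qquad(i\in S).$$

**Lemma 7.** *Algorithm 1 returns the shares (2) in polynomial time. The set $F(S,G)$ joins each $i\in S$ to $s_i$, and $c(F(S,G))\le\sum_{i\in S}\xi_i(S,G)$.*

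*Proof.* Let $W$ be a closed walk starting at $w$. For each step of $W$, take the candidate of that edge rooted at $w$, oriented along the step. It costs no more than $W$. The signatures of these candidates sum to $y(W)$, because the tree paths cancel. Thus $Z_r$ is spanned by the signatures of the candidates of cost at most $r$, and hence by the $z_l$ with $r_l\le r$. For large $r$ we have $Z_r=\mathbb R^S$, so exactly $k$ walks are kept.

It follows that $\operatorname{dist}(\mathbf 1_i,Z_r)^2=\sum_{l:r_l>r}z_{l,i}^2/\|z_l\|^2$. Integration gives the output formula. Summing it over $i$ gives $\sum_i\xi_i=\sum_lr_l\ge c(F(S,G))$. The computation uses only shortest paths and rational linear algebra of polynomial size.

Let $K$ be any component of the graph $\langle V\cup T,F(S,G)\rangle$, with indicator function $\kappa$. Put $\phi_j=\kappa(s_j)-\kappa(j)$ for $j\in S$. The total change of $\kappa$ along $W_l$ is zero, and its real edges contribute nothing. So $\langle\phi,y(W_l)\rangle=0$ for every $l$. These signatures span $\mathbb R^S$, so $\phi=0$. Hence no component separates a member of $S$ from its source. ∎

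The mechanism uses these shares in the elimination procedure of [3].

> **Cycle Basis Mechanism (CBM)**
>
> **Input:** The reports $\theta'$, with $G'=G(\theta')$.
>
> 1. Let $S$ be the set of agents that can reach their sources in $G'$.
> 2. While some $i\in S$ has $v_i'<\xi_i(S,G')$, remove one such agent from $S$.
>
> **Output:** $g(\theta')=S$, $f(\theta')=F(S,G')$, and $x_i(\theta')=\xi_i(S,G')$ for $i\in S$.

It calls Algorithm 1 at most $n+1$ times.

**Example 1.** Take the path $a,b,s_b,s_a$ with edge costs $1,6,1$. The first kept walk uses both virtual edges and both edges of cost 1. It has cost 2 and, up to sign, signature $(1,-1)$. The second has cost 6 and signature $(0,1)$. Thus $z_1=(1,-1)$ and $z_2=(\frac12,\frac12)$, and each share is $1+3=4$. With valuations $(5,5)$, both agents are selected and pay 4. With valuations $(3,7)$, agent $a$ is removed and $b$ pays 6.

### 5.1 Properties of CBM

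CBM is feasible and positive by construction. Call a connectable set $S$ *affordable* if $\xi_i(S,G')\le v_i'$ for all $i\in S$. By Lemma 6, no member of an affordable set can be the first of that set to be removed. So CBM selects an affordable set that contains every other one.

**Theorem 1.** *CBM is group truthful. Moreover, under truthful reports, raising the cost of any edge does not raise any agent's utility.*

*Proof.* Fix a coalition and the reports of the other agents. Let $G$ and $S$ be the reported graph and the selected set when the coalition is truthful. Let $G'\subseteq G$ and $S'$ result from a deviation in which no member loses.

Every coalition member $i\in S'$ has $\xi_i(S',G')\le v_i$, since its truthful utility is nonnegative. Every other agent in $S'$ pays at most its unchanged report. By Lemma 6, $S'$ is therefore affordable before the deviation, so $S'\subseteq S$. Lemma 6 now gives $\xi_i(S,G)\le\xi_i(S',G')$ for all $i\in S'$. Agents outside $S'$ get utility 0 after the deviation, so no member gains.

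The same argument applies when $G'$ is obtained from $G$ by raising a cost. ∎

The second statement extends the utility monotonicity of [1] from adjacent edges to all edges.

We next bound the total payment. Put $h=\lceil\log_2(q+1)\rceil$. The *cycle space* of a multigraph is its real vector space of circulations, under any fixed orientation of the edges. Loops and pairs of parallel edges count as cycles.

**Lemma 8.** *For each connectable $S$, there is a weighted multigraph $Q$ with at most $q$ vertices and total weight at most $2C(S)$, and a linear bijection from its cycle space to $\mathbb R^S$ that maps every cycle of weight $r$ into $Z_r(S,G)$.*

*Proof.* Take an optimal forest for $S$. In each tree, list the members of $S$ and their sources in depth-first order. Join consecutive entries by a *link* whose weight is their distance in $G$. The links form disjoint paths of total weight at most $2C(S)$, and each $i\in S$ lies on the same path as $s_i$.

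Add the virtual edges to these paths. Any assignment of values to the virtual edges extends uniquely to a circulation, which identifies the cycle space with $\mathbb R^S$. The virtual edges form disjoint stars centered at sources. Contracting them preserves the cycle space and gives $Q$.

A cycle of $Q$ lifts to a closed walk with the same links, joined by virtual edges. Replacing the links by shortest paths gives a closed walk in $G^S$ of the same cost. Its signature is the image of the cycle. ∎

**Lemma 9** (see [15]). *A multigraph with at most $q$ vertices and nonnegative weights of total $D$ has a cycle basis of total weight at most $2hD$.*

*Proof.* Use induction on the number of vertices plus edges. A vertex of degree at most 1 can be deleted. A vertex of degree 2 without a loop can be suppressed, adding the weights of its two edges.

If neither step applies and the graph is nonempty, it has a cycle with at most $2h$ edges. Otherwise it would be simple with minimum degree at least 3, and a ball of radius $h$ would contain at least $1+3(2^h-1)>q$ vertices. Delete the heaviest edge of this cycle. The cycle weighs at most $2h$ times the deleted weight, and it extends any cycle basis of the remaining graph to one of the whole graph. ∎

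**Theorem 2.** *For every connectable $S$,*
$$c(F(S,G))\le\sum_{i\in S}\xi_i(S,G)\le4h\,C(S).$$
*For $q=1$, the factor $4h$ can be replaced by 2. Hence CBM is $4h$-budget balanced, and 2-budget balanced for one source.*

*Proof.* The first inequality is in Lemma 7. For the second, the sum $\sum_{i\in S}\operatorname{dist}(\mathbf 1_i,Z_r)^2$ is the trace of the projection onto the orthogonal complement of $Z_r$ in $\mathbb R^S$. Therefore
$$\sum_{i\in S}\xi_i(S,G)=\int_0^\infty\big(|S|-\dim Z_r\big)\,dr .$$
Take any cycle basis of the multigraph $Q$ in Lemma 8. The integrand is at most the number of basis cycles of weight greater than $r$, so the integral is at most the weight of the basis. By Lemma 9, this weight can be made at most $4h\,C(S)$. If $q=1$, the edges of $Q$ are loops and form a basis of weight at most $2C(S)$. ∎

To bound the valuations lost in step 2, we estimate the quantity called summability in [7]. Put
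$$\Gamma=1+(1+\ln n)(5\ln n+8h\ln q).$$

**Lemma 10.** *Let $S=\{i_1,\dots,i_k\}$ be connectable, in any order, and let $S_t=\{i_1,\dots,i_t\}$. Then*
$$\sum_{t=1}^k\xi_{i_t}(S_t,G)\le\Gamma\,C(S).$$

*Proof.* Write $C=C(S)$. If $C=0$, all shares vanish, so assume $C>0$. Fix $r>0$, and put
$$\delta_t=\operatorname{dist}(\mathbf 1_{i_t},Z_r(S_t,G))^2,\qquad\Delta(r)=\sum_t\delta_t .$$
We must bound $\int_0^\infty\Delta(r)\,dr$.

Scan the agents in order. Call an agent *primary* if its distance to its source exceeds $r$ even when the virtual edges of the earlier primary agents are available. Otherwise call it *secondary*. Let $P$ be the set of primary agents.

*Step 1: there are few primary agents.* A cycle of $G^P$ that contains a virtual edge costs more than $r$, as we see by removing the virtual edge of its latest agent. The signature of a closed walk is a sum of signatures of cycles contained in it. Hence $Z_r(P,G)=\{0\}$. So $\xi_i(P,G)\ge r$ for each $i\in P$, and Theorem 2 gives $r|P|\le4hC$.

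Also, every cycle in the multigraph of Lemma 8 for $P$ has weight greater than $r$. Its edges of weight at most $r/2$ thus include no loops or parallel pairs, so there are at most $q^2$ of them. There are at most $4C/r$ heavier edges. The dimension $|P|$ of the cycle space is at most the number of edges. Together,
$$|P|\le\min\{4hC/r,\ 4C/r+q^2\}. \tag{3}$$

*Step 2: $\Delta(r)\le(1+\ln n)|P|$.* If $P$ is empty, every $\delta_t$ is 0, so assume it is not. Each primary agent contributes at most 1.

For secondary $i_t$, take a shortest path to its source using real edges and earlier primary virtual edges, and close it with its own virtual edge. This gives a vector $a_t\in\{0,\pm1\}^P$ with $\mathbf 1_{i_t}-a_t\in Z_r(S_t,G)$. Define the $P\times P$ matrices
$$B_t=\mathrm{Id}+\sum_{l\le t,\ i_l\text{ secondary}}a_la_l^{\top}.$$

Fix a secondary $i_t$. Let $\pi$ be the projection of $\mathbf 1_{i_t}$ onto $Z_r(S_t,G)^\perp$, and let $\pi_P$ be its restriction to $P$. Then $\delta_t=\|\pi\|^2=\pi_{i_t}$. By orthogonality, $\pi_{i_l}=\langle a_l,\pi_P\rangle$ for every secondary $i_l$ with $l\le t$. Hence $\pi_P^\top B_t\pi_P\le\|\pi\|^2=\delta_t$. The Cauchy–Schwarz inequality gives
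$$\delta_t^2=\langle a_t,\pi_P\rangle^2\le(a_t^\top B_t^{-1}a_t)\,\delta_t .$$
Since $B_{t-1}=B_t-a_ta_t^\top$, the matrix determinant lemma yields
$$\delta_t\le a_t^\top B_t^{-1}a_t=1-\frac{\det B_{t-1}}{\det B_t}\le\ln\frac{\det B_t}{\det B_{t-1}} .$$
The secondary agents therefore contribute at most $\ln\det B_k$. Every diagonal entry of $B_k$ is at most $n$, so Hadamard's inequality bounds this by $|P|\ln n$.

*Step 3: integration.* We have $\Delta(r)=0$ for $r\ge C$. Three ranges cover the other values of $r$.

- For $r\le C/n$, use $\Delta(r)\le n$. The contribution is at most $C$.
- For $C/n<r\le C/q^2$, (3) gives $|P|\le5C/r$. The contribution is at most $5C(1+\ln n)\ln n$.
- For $C/q^2<r<C$, use $|P|\le4hC/r$. The contribution is at most $8hC(1+\ln n)\ln q$.

The sum of these bounds is $\Gamma C$. ∎

**Theorem 3.** *Under truthful reports, the output of CBM satisfies, for every connectable $S^*$,*
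$$c(f)+v(V\setminus g)\le(4h+\Gamma)\,C(S^*)+v(V\setminus S^*).$$
*In particular, CBM is $O(\log^2n+\log n\log^2q)$-approximate.*

*Proof.* We follow the argument of [7]. By Lemma 6 and Theorem 2, the agents in $g\cap S^*$ together pay at most $4h\,C(g\cap S^*)\le4h\,C(S^*)$. The other selected agents pay at most their valuations. Thus
$$c(f)\le4h\,C(S^*)+v(g\setminus S^*).$$
List $S^*\setminus g$ as $i_1,\dots,i_k$ in the reverse order of removal. When $i_t$ is removed, the current set contains $S_t=\{i_1,\dots,i_t\}$, so $v_{i_t}<\xi_{i_t}(S_t,G)$ by Lemma 6. Lemma 10 gives
$$v(S^*\setminus g)\le\Gamma\,C(S^*).$$
Add the two inequalities, and add $v(V\setminus(g\cup S^*))$ to both sides. ∎

In terms of social welfare, Theorem 3 says that $v(g)-c(f)\ge v(S^*)-(4h+\Gamma)C(S^*)$ for every connectable $S^*$. Propositions 1–3, Lemma 7 and Theorems 1–3 prove the Main Theorem.

## 6 Conclusions

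We determined, up to constant factors, the best budget balance and social cost of deterministic, feasible and positive mechanisms that resist coalitions under connection control and keep both ratios finite. The answer depends on the number of sources. It is the same for pairs as for arbitrary coalitions, and one polynomial-time mechanism attains both optima.

Two questions remain. We do not know the best guarantees for several sources when only individual truthfulness is required. We also do not know whether randomization can improve the $\Theta(\log^3n)$ social cost ratio.
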